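# Exposing Violations of Sequential Consistency with a Near-Linear Number of Data Values

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared-memory system is data independent if its traces are exactly the renamings of those traces in which the values written to each location are distinct and nonzero. For causal and symmetric systems of this kind, Qadeer showed that three data values are enough to check sequential consistency, provided the writes to each location are taken in their temporal order. We ask how many values are needed when nothing is known about the order of the writes.

The answer is almost linear in the number $n$ of processors. A data independent system that is sequentially consistent with $O(n\log^4 n)$ data values is sequentially consistent with any number of them. The bound does not depend on the number of locations, the number of states, or the length of a violation, and it holds for every memory model that guarantees coherence at each location. Conversely, sequential consistency requires $\Omega(n)$ values even with one location, and $\Omega(n\log n)$ values when there are at least $n\log n$ locations.

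## 1 Introduction

A cache-coherence protocol moves data values without looking at them. It is therefore natural to verify it on a small data domain and to expect the result to carry over to large ones. Qadeer [Qad01] justified this for causal, symmetric protocols with a *simple witness*, in which the logical order of the writes to a location is their temporal order. A violation then contains a short cycle that visits each location at most once, and the values $0$, $1$ and $2$ suffice to detect it.

Sequential consistency [Lam79] itself prescribes no order on the writes. To refute it, one must refute all orders at once. Merging two data values can destroy such a refutation, because a read may now be attributed to a different write. This raises a basic question. If a data independent system violates sequential consistency, how many data values does it take to see a violation?

We show that $O(n\log^4 n)$ values always suffice for $n$ processors, and that $\Omega(n\log n)$ values can be necessary. The upper bound follows from a statement about a single location. The values in any serial execution, however long, can be colored with $O(n\log^4 n)$ colors so that the colored sequences seen by the processors determine which write every read took its value from.

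The difficulty is that a wrongly attributed read can be compensated by other wrong attributions far away. We therefore fix the attributions in stages. Reads whose sources are already determined synchronize the processors, and this synchronization lets the next stage reuse colors. A sparse self-identifying *skeleton* starts the process. A halving lemma, whose error does not depend on the length of the execution, finishes it in $O(\log n)$ further stages.

Section 2 gives the definitions and states the results. Section 3 reduces the upper bound to a coloring problem. Section 4 shows how synchronization permits the reuse of colors. Sections 5 and 6 give the halving lemma and the skeleton, and Section 7 combines them. Section 8 proves the lower bounds. Related work is discussed in Section 9, and Section 10 concludes.

## 2 Memory systems and cutoffs

We use the setting of [Qad01]. Throughout, $n\ge2$ and $\log$ is to base $2$.

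An *event* is a read or a write, together with a processor in $\{1,\dots,n\}$, a location in $\{1,\dots,m\}$, and a non-negative integer value. Every location initially holds $0$. A memory system $S(n,m,v)$ has a set of *traces*, which are finite sequences of events with values in $\{0,\dots,v\}$. The traces of $S(n,m)$ are those of all $S(n,m,v)$ with $v\ge1$.

A trace is *unambiguous* if the values written to each location are distinct and nonzero. A *renaming* $\lambda$ replaces each value $a$ at location $j$ by a value $\lambda(j,a)$, where $\lambda(j,0)=0$.

**Assumption 1 (Data independence).** For every $v$, the traces of $S(n,m,v)$ are exactly the sequences $\lambda(\tau)$, where $\tau$ is an unambiguous trace of $S(n,m)$ and $\lambda$ is a renaming into $\{0,\dots,v\}$.

The *source* of a read in a sequence is the last preceding write to its location, or the initial value if there is no such write. A sequence is *serial* if every read has the value of its source. A *schedule* of a sequence is a reordering that keeps the events of each processor in order. A sequence is *sequentially consistent* if it has a serial schedule.

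The upper bound applies to other memory models as well. A *read map* assigns to each read either a write to the same location or the initial value. It *matches* a trace if every read has the value of what is assigned to it. A *memory model* specifies the allowed read maps of each trace, without reference to data values. A trace satisfies the model if some allowed read map matches it.

The model is *coherent* if every allowed read map, restricted to any one location, gives the sources in some schedule of the events at that location. Sequential consistency is coherent, as are total and partial store ordering (see [AMT14]).

We call $v\ge1$ a *cutoff* for $n$, $m$ and a given model if the following holds for every data independent system: when all traces of $S(n,m,v)$ satisfy the model, so do all traces of $S(n,m)$.

**Theorem 2.1.** *There is an absolute constant $C$ such that $\lceil Cn\log^4 n\rceil$ is a cutoff for all $n\ge2$, all $m$, and all coherent memory models.*

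**Theorem 2.2.** *Every cutoff $v$ for sequential consistency satisfies*

1. *$v\ge\lfloor n/2\rfloor-1$, for all $n\ge4$ and $m\ge1$;*
2. *$v\ge\frac n{10}\log\frac n5-1$, for all $n\ge10$ and $m\ge n\log n$.*

*These bounds hold even for systems that are finite-state, prefix-closed, symmetric in processors and locations, and in which every read returns the value of an earlier write.*

## 3 Faithful colorings

A *history* $H$ is an unambiguous serial sequence of events at one location. A *coloring* gives each written value a nonzero color and gives the value $0$ the color $0$. An event has the color of its value. A schedule of $H$ is *legal* if every read has the color of its source. The coloring is *faithful* if every legal schedule is serial.

**Example.** Suppose one processor writes $1,2,3$ and another reads $1,2,3$. The coloring red, blue, red is faithful. It is not faithful if the second processor reads only $1$, since that read could then be scheduled after the write of $3$.

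**Theorem 3.1.** *Every history with $n$ processors has a faithful coloring with $O(n\log^4 n)$ colors.*

We prove this in Sections 4–7. First we deduce the cutoff.

**Proof of Theorem 2.1.** Suppose some trace of $S(n,m)$ violates the model. A read map that matches a trace also matches its renamings. So by Assumption 1, some unambiguous trace $\tau$ violates the model. It suffices to find a renaming of $\tau$ into $O(n\log^4 n)$ values that still violates it. Let $\tau_j$ be the subsequence of $\tau$ at location $j$. There are two cases.

*Every $\tau_j$ is sequentially consistent.* Choose a serial schedule of each $\tau_j$, color it faithfully, and let $\lambda$ replace values by colors. By coherence, an allowed read map that matches $\lambda(\tau)$ comes from a legal schedule at each location. These schedules are serial, so the map matches $\tau$. Hence there is no such map.

*Some $\tau_j$ is not sequentially consistent.* Take the writes of $\tau_j$ together with a maximal set of its reads for which a serial schedule $H$ exists. Let $x$ be an omitted read, with value $a$. Color $H$ faithfully, and if $a\neq0$, give $a$ a new color of its own. Rename accordingly, sending all remaining values of $\tau$ to $0$.

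Suppose the renamed $\tau_j$ has a serial schedule. Its restriction to $H$ is legal for the faithful coloring, and hence is serial with the original values. The source of $x$ also has the right value, since no write of another value has the color of $x$. This contradicts maximality. By coherence, the renamed trace violates the model. ∎

From now until Section 8 we fix a history $H$. Reads of $0$ precede all writes in every legal schedule, so we discard them. We number the values $1,\dots,L$ in the order of $H$ and think of them as times.

For a value $a$, let $w(a)$ be its write, $E(a)$ the set of its events, and $T(a)$ the set of processors that perform these events. The events of $E(a)$ are consecutive in $H$, and the values at each processor are non-decreasing.

## 4 Cuts and bonds

The coloring will be assembled from stages with disjoint sets of colors. Each stage is defined in terms of $H$ alone. Legality always refers to the complete coloring.

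A *cut* is a set of events consisting of a prefix of the events of each processor. It *splits* a set of events if it contains some but not all of them. A *bond* consists of a write $w(a)$ and some reads of $a$. It is *secure* if these reads have source $w(a)$ in every legal schedule. Our goal is to make every $E(a)$ secure.

Let $\mathcal B$ be a family of bonds. A *$\mathcal B$-cut* is a cut that splits none of them. An event is *free* if its value is not the value of a bond in $\mathcal B$. For free events $x$ and $y$, write $x\preceq y$ if every $\mathcal B$-cut that contains $y$ also contains $x$.

**Lemma 4.1.**

1. *The relation $\preceq$ is a partial order. It contains the order at each processor and is contained in the order of $H$.*
2. *Every down-set of $\preceq$ is the set of free events of some $\mathcal B$-cut.*
3. *Suppose the bonds in $\mathcal B$ are secure and no free event has the color of one of them. If $x\prec y$, then $x$ precedes $y$ in every legal schedule.*

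**Proof.** A prefix of $H$ that ends in a free event is a $\mathcal B$-cut, which gives (1). The $\mathcal B$-cuts are closed under intersection and union, which gives (2). In a legal schedule, all events between a read and its source have the same color. Under the hypotheses of (3), the prefix ending in $y$ is therefore a $\mathcal B$-cut, and so it contains $x$. ∎

The next lemma says that few colors suffice for a set of values if the existing bonds prevent many of them from being in progress at once.

**Lemma 4.2.** *Let $Z$ be a set of values whose events are free, and let $\theta\ge n$. Suppose every $\mathcal B$-cut splits $E(a)$ for at most $\theta$ values $a\in Z$. Then $Z$ has a coloring with $O(\theta\log\theta)$ colors with the following property. If these colors are used for no other value and the hypotheses of Lemma 4.1(3) hold, then $E(a)$ is secure for all $a\in Z$.*

**Proof.** For $a,b\in Z$, write $a\ll b$ if there is $c\in Z$ with
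$$E(a)\prec w(c)\prec E(b),$$
where each comparison holds for all members of the set. This is a strict partial order. Partition $Z$ into chains and give each chain one color.

If $a\ll b$, then in every legal schedule the reads of $a$ precede $w(b)$, and a write lies between $w(a)$ and the reads of $b$. So no read has as its source another write of its own color. This gives security. By Dilworth's theorem [Dil50], the number of chains needed is the size $M$ of a largest antichain $A$.

Let $A_1$ consist of the $c\in A$ for which no $a\in A$ has $E(a)\prec w(c)$. Let $A_2$ consist of those for which no $b\in A$ has $w(c)\prec E(b)$. Since $A$ is an antichain, $A=A_1\cup A_2$. For $a\in A_1$, put
$$R(a)=\{c\in A_1 : x\prec w(c)\text{ for some }x\in E(a)\}.$$
If $a<c$ in $A_1$ have the same writer, then $c\in R(a)$. So at most $n$ of the sets $R(a)$ are empty.

Choose $j$ uniformly from $\{0,\dots,\lceil\log M\rceil\}$, and select each $c\in A_1$ independently with probability $2^{-j}$. Consider the down-set of all $x$ such that $x\prec w(c)$ for some selected $c$. By the definition of $A_1$, it splits $E(a)$ whenever exactly one member of $R(a)$ is selected. For nonempty $R(a)$ and $j=\lceil\log|R(a)|\rceil$, this has probability at least $1/(2e)$. By Lemma 4.1(2), the down-set never splits more than $\theta$ of these sets. Taking expectations gives
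$$|A_1|\le n+2e\theta(\log M+2).$$
The same argument with up-sets, whose complements are down-sets, bounds $|A_2|$. Hence $M=O(\theta\log\theta)$. ∎

It is convenient to describe cuts by numbers. A *threshold vector* is a tuple $t=(t_1,\dots,t_n)$ of distinct non-integer reals. Its *crossing set* is
$$\mathrm{cr}(t)=\{a : t_p<a<t_q\text{ for some }p,q\in T(a)\}.$$
Given a cut, let $b_p$ be the value of the last event of $p$ in it, or $0$ if there is none. The thresholds of the cut are $t_p=b_p+p/(n+1)$. The first event of $p$ with value $a$ is in the cut exactly when $a<t_p$. Consequently:

> (∗) A cut with thresholds $t$ splits $E(a)$ for every $a\in\mathrm{cr}(t)$, and for at most $n$ other values, all of the form $b_p$.

## 5 Halving

In this section we divide a set of values in two so that every crossing set is divided roughly evenly. A plain union bound would give an error that grows with $L$. We avoid this by breaking crossing sets into pieces that have short local descriptions.

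**Theorem 5.1.** *There is $\Delta=O(n\log^2 n)$ such that every set $X$ of values has a subset $Y$ satisfying, for all threshold vectors $t$,*
$$\tfrac14|X\cap\mathrm{cr}(t)|-\Delta\ \le\ |Y\cap\mathrm{cr}(t)|\ \le\ \tfrac34|X\cap\mathrm{cr}(t)|+\Delta .$$

For the rest of the section, "value" means a member of $X$. A value $a$ *touches* a set $G$ of processors if $T(a)\cap G\ne\emptyset$.

Fix $t$. The *window* of $G$ is the real interval $I(G)=[\min_{p\in G}t_p,\ \max_{p\in G}t_p]$. We call $G$ *isolated* if its members are consecutive in the order of the thresholds and no value in $I(G)$ touches both $G$ and its complement. Singletons and the set of all processors are isolated.

Let $G$ be isolated with $|G|\ge2$. Partition it into the least possible number $s\ge2$ of isolated *parts* $G_1,\dots,G_s$, with windows $I_1<\dots<I_s$. The resulting *piece* is
$$F=\{a : a\text{ touches }G_g\text{ and }G_h\text{ for some }g,h\text{ with }I_g<a<I_h\}.$$
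Its *weight* is $|G|-\max_g|G_g|$.

Apply this partitioning recursively, starting from the set of all processors. The pieces obtained partition $X\cap\mathrm{cr}(t)$. Indeed, a value that touches two parts lies in the window of neither, so a crossing value $a$ belongs to the piece of the smallest set in the recursion that contains $T(a)$. Conversely, a member $a$ of the piece of $G$ is crossing, and it lies in $I(G)$. Hence $T(a)\subseteq G$, and $G$ is that smallest set.

A processor lies outside the largest part at most $\log n$ times. The weights of the pieces therefore sum to at most $n\log n$.

**Lemma 5.2.** *Fix a value $a$ and integers $k,r\ge1$. As $t$ ranges over all threshold vectors, at most $(n(r+1))^{14k}$ sets $F$ with $a\in F$ and $|F|=r$ occur as pieces of weight $k$.*

**Proof.** We describe $F$ by a short record. Note that $s\le\min(n,2k)$.

First record $s$, the index of a largest part, and the $k$ processors in the other parts with the indices of their parts. There are at most $n^{2k+2}\le n^{4k}$ possibilities.

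Call a value *mixed* if it touches at least two parts. If a value $b\in I(G)$ touches a recorded processor, then $T(b)\subseteq G$. So for $b\in I(G)$ we can tell whether it is mixed, and if so which parts it touches, by treating all unrecorded processors as members of the largest part. The description will refer only to values in $I(G)$.

Next we choose values in $I(G)$ called *posts*, beginning with $a$. For each post we record its position relative to the windows, which has fewer than $2n$ possibilities. The posts divide the real line into open *gaps*. While some gap contains at least two whole windows, take the leftmost such gap $(x,y)$, and let $I_i,\dots,I_j$ be the windows it contains.

Since $a$ is a post, $(i,j)\neq(1,s)$. By the minimality of $s$, the set $G'=G_i\cup\dots\cup G_j$ is not isolated. So some value in $I(G')$ touches parts $G_g$ and $G_h$ with $g\in[i,j]$ and $h\notin[i,j]$.

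Suppose $h<i$; the other case is symmetric. Then $x$ is a post and $\min I_h<x$. Let $b$ be the least value in $I(G')$ that touches both $G_g$ and $G_h$. Any value in $(x,b)$ that touches both lies below $I_g$. It also lies above $I_h$, because $G_h$ is isolated. So it belongs to $F$. Therefore $b$ is among the first $r+1$ values after $x$ that touch both parts.

Make $b$ a post, and record $g$, $h$, its rank in this list, and its position. There are at most $2n^3(r+1)\le(n(r+1))^3$ possibilities.

Consider the number of pairs of consecutive windows that lie in a common gap. It is $s-1$ before the first post, and each post reduces it. So the process ends with at most $s$ gaps, each containing at most one whole window.

Whether a post belongs to $F$ is determined by its recorded position. Now consider a mixed value in a gap, and a part it touches whose window is not contained in that gap. The value lies outside this window, and the record tells us on which side. The only undetermined values thus lie in a gap containing a window $I_g$, and they are of two kinds.

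- Those that touch $G_g$ and otherwise only earlier parts belong to $F$ exactly when they lie below $I_g$.
- Those that touch $G_g$ and otherwise only later parts belong to $F$ exactly when they lie above $I_g$.

The members of $F$ form an initial segment of the first kind, counted from the left post, and a final segment of the second kind, counted from the right post. In an unbounded gap, only the segment counted from its one post can occur, and there are no other members of $F$. We record the two lengths, with at most $(r+1)^2$ possibilities per gap.

The record determines $F$. The number of records is at most $(n(r+1))^{4k+5s}\le(n(r+1))^{14k}$. ∎

We use the Lovász local lemma in the following form [AS16]. Suppose finitely many bad events $B$ are determined by independent variables, and there are numbers $z_B\in[0,1)$ with
$$\Pr[B]\le z_B\prod_{B'}(1-z_{B'}),$$
where $B'$ ranges over the other events that share a variable with $B$. Then some outcome avoids all the bad events.

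**Proof of Theorem 5.1.** Put each value in $Y$ independently with probability $1/2$. Let $\mu=14\ln(448n^2)+9$. For each nonempty set $F$ and each weight $k$ with which it occurs as a piece, write $r=|F|$ and declare the event
$$\bigl||F\cap Y|-r/2\bigr|>r/4+\mu k$$
bad. By Hoeffding's inequality its probability is at most $2e^{-r/8-\mu k}$. Assign it the number $z=2e^{-r/16-\mu k}$.

We have $r+1\le448n\,e^{r/(448n)}$ and $k\le n$. By Lemma 5.2, the numbers of the bad events that involve any one value sum to at most
$$\sum_{k,r\ge1}2(448n^2)^{14k}e^{-r/32-\mu k}\ \le\ 64\sum_{k\ge1}e^{-9k}\ <\ \frac1{32}.$$
Since $1-z\ge e^{-2z}$ for $0\le z\le1/2$, the product in the local lemma is at least $e^{-r/16}$ for a piece of size $r$. So the lemma applies, and some $Y$ avoids all bad events. Summing over the pieces of $X\cap\mathrm{cr}(t)$ proves the theorem with $\Delta=\mu n\log n$. ∎

## 6 Skeleton

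Repeated halving alone would need about $\log L$ stages. In this section we secure, with no help from other stages, a family of bonds whose cuts have crossing sets of polynomial size.

**Theorem 6.1.** *There are a set of values, called the skeleton, a family $\mathcal S$ with one bond for each of them, and a coloring of the skeleton with $O(n\log^2n)$ colors, with the following properties whenever these colors are used for no other value.*

1. *The thresholds $t$ of every $\mathcal S$-cut satisfy $|\mathrm{cr}(t)|=O(n^8)$.*
2. *The bonds in $\mathcal S$ are secure.*
3. *If $E(a)$ is secure for every $a$ outside the skeleton, then it is secure for every $a$.*

### 6.1 Marks

A *pair* $(q,p)$ consists of a writer $q$ and a reader $p\neq q$. Let $V(q,p)$ be the set of values written by $q$ and read by $p$. Divide it into consecutive *groups* of $(2n+1)^2$ values, ignoring a final remainder.

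In every group we choose a *cell* of $2n+1$ values, so that the cells of all pairs are disjoint. To do this, treat the groups in order of non-increasing diameter. A previously treated group that shares a value with the current one has the same writer, and its range contains an endpoint of the current range. There are fewer than $2n$ such groups, so at least $2n+1$ values are still available.

At most $2n$ values of a cell are the first or last value of that cell accessed by some processor. Choose another value of the cell and call it a *mark* of the pair. Then the least and greatest values of a cell are not marks, and the following holds.

> (M) If $a$ is a mark and $u\in T(a)$, then the cell of $a$ contains values $a^-<a<a^+$ that are accessed by $u$ and are not marks.

For a mark $a$ of $(q,p)$, let $r(a)$ be the first read of $a$ by $p$. The bond of $a$ is $\{w(a),r(a)\}$. A cut splits it exactly when $a$ lies between $t_p$ and $t_q$.

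A *block* of $(q,p)$ consists of $2q+2$ consecutive marks of that pair. Its *span* is the real interval from the least value of its first cell to the greatest value of its last cell. Put $D=2n(2n+2)+2$. A pair is *heavy* in an interval that contains at least $D$ of its marks. Such an interval contains the spans of $2n$ blocks of the pair that are pairwise disjoint.

### 6.2 Nodes

We define a recursive procedure on a set $U$ of processors and a half-open real interval $I$. It starts with all processors and $(0,L+1]$, and it does nothing if $|U|=1$.

Divide $I$ from left to right into *phases*. A *complete* phase is a shortest initial interval $J$ of what remains such that the pairs within $U$ that are heavy in $J$ connect $U$. If there is no such interval, whatever remains is an *incomplete* phase.

A complete phase $J$ ends at a mark that makes one pair $(q,p)$ heavy. Without this pair, the graph of heavy pairs on $U$ has two components. Create a *node* $(U,J)$ with pair $(q,p)$, and recurse on each component with the interval $J$. The nodes created by these calls are its *descendants*. For an incomplete phase, recurse on every component without creating a node. The recursion has depth less than $n$.

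**Lemma 6.2.**

1. *If two distinct nodes have a processor and a time in common, then one is a descendant of the other. A descendant of $(U,J)$ has its interval in $J$ and its processors in $U$, and it lacks at least one member of the pair of $(U,J)$.*
2. *The pairs of a node $(U,J)$ and of its descendants connect $U$.*
3. *If an interval $I$ contains more than $2nD$ marks of $(q,p)$, then some node $(U,J)$ has $p,q\in U$ and $J\subseteq I$.*

**Proof.** Part (1) is immediate from the construction. For (2), each of the two components is connected by pairs heavy in $J$. Unless it is a singleton, it is therefore the processor set of a descendant, and we use induction.

For (3), suppose there is no such node. Consider the phases that meet $I$ in calls whose processor set contains $p$ and $q$. At each depth they are disjoint. No complete one is contained in $I$, so at most two at each depth are complete.

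Call such a phase a leaf if its recursive calls separate $p$ from $q$. Charge each leaf to the nearest complete phase at or above it, or to the initial call if there is none. A call has at most one incomplete phase, so different leaves receive different charges. Hence there are fewer than $2n$ leaves. They cover the marks in $I$, and each contains at most $D$ marks of $(q,p)$. This is a contradiction. ∎

### 6.3 Choosing blocks

We choose one block for every node. Fix a processor $p$ and consider only the nodes whose pair has reader $p$. By Lemma 6.2(1), nodes with the same pair have disjoint intervals, so they are ordered in time. Initially all nodes are unserved.

For $i=1,2,\dots$, the *leaders of layer $i$* are the unserved nodes that have no unserved ancestor. Each leader *serves* itself and, for every $q$, the first and the last of its unserved descendants with pair $(q,p)$.

A leader serves at most $2n$ nodes. For each of them, choose a block of its pair with span inside its interval, so that these spans are disjoint. This is possible because each node offers $2n$ disjoint spans. Take the span that ends first, discard the first span of every other node, and repeat with those nodes. The chosen blocks have *layer* $i$.

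A leader of layer $i+1$ is a descendant of a leader of layer $i$, so there are fewer than $n$ layers. The leaders of one layer have disjoint intervals. Thus blocks with the same reader and the same layer have disjoint spans. Distinct chosen blocks have no cell in common.

The skeleton consists of the marks of all chosen blocks, and $\mathcal S$ consists of their bonds.

**Proof of Theorem 6.1(1).** Fix a pair $(q,p)$. The thresholds divide the interval between $t_p$ and $t_q$ into fewer than $n$ open intervals that contain no threshold. Suppose one of them, $I$, contains more than $2nD$ marks of $(q,p)$.

Take a node $(U,J)$ as in Lemma 6.2(3). The set $U$ has thresholds on both sides of $I$. By Lemma 6.2(2), some node with interval inside $I$ has a pair whose thresholds lie on opposite sides of $I$. The cut splits the bonds of its block, a contradiction.

Hence at most $2n^2D$ marks of $(q,p)$, and so $O(n^6)$ values of $V(q,p)$, lie between $t_p$ and $t_q$. Every crossing value is counted in this way for at least one pair. ∎

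*Level $j$* consists of the layers $i$ with $2^j\le i<2^{j+1}$. Let $\mathcal S_j$ be the family of bonds of the blocks in levels below $j$. The next lemma shows that the lower levels limit how many blocks of level $j$ can be in progress at once.

**Lemma 6.3.** *For every $\mathcal S_j$-cut, at most $2n(\log n+1)$ blocks of level $j$ contain the threshold of their reader in their span.*

**Proof.** Let $P$ be the set of readers of these blocks. There are at most $2^j|P|$ such blocks. For each $p\in P$ there is a descending chain $N_1,\dots,N_{2^j}$ of leaders with reader $p$, in layers $1,\dots,2^j$, whose intervals contain $t_p$.

For a node $N=(U,J)$, put
$$\sigma(N)=\{u\in U : t_u\in J\}.$$
These sets shrink as we pass to descendants. If two of them intersect, then their nodes are related by descent. When $\sigma(N)\ne\emptyset$, call $\lfloor\log|\sigma(N)|\rfloor$ the *class* of $N$.

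Let $i<2^j$, and let $(q,p)$ be the pair of $N_{i+1}$. Since $N_i$ did not serve $N_{i+1}$, it served an earlier and a later node with this pair. Their blocks contain marks $a<t_p<a'$ in the interval of $N_i$. The bonds of these marks belong to $\mathcal S_j$ and are not split, so $a<t_q<a'$. Therefore
$$p,q\in\sigma(N_i).\tag{1}$$
Call $N_{i+1}$ *steady* if it has the same class as $N_i$. Each chain has at least $2^j-1-\log n$ steady nodes, and the chains of different readers are disjoint.

We now count the steady nodes of one class. Let $R$ be a node of this class with no ancestor of this class. The sets $\sigma(R)$ of such nodes are disjoint. For each descendant $N$ of $R$ in the same class, $\sigma(N)$ contains more than half of $\sigma(R)$. These descendants therefore form a chain.

By (1), a steady node in this chain has both members of its pair in $\sigma(R)$. Its descendants lack at least one of the two. So the chain has at most $|\sigma(R)|$ steady nodes. Each class thus has at most $n$ steady nodes, and
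$$|P|\,(2^j-1-\log n)\le n(\log n+1).$$
Since $|P|\le n$, the lemma follows. ∎

### 6.4 Coloring the blocks

For a block $B$, let $\mathit{first}(B)$ and $\mathit{last}(B)$ be its reader's first reads of the two endpoints of its span. These endpoints are not marks. Using the order $\preceq$ defined by $\mathcal S_j$, order the blocks of level $j$ by
$$B<B'\iff \mathit{last}(B)\prec\mathit{first}(B').$$
For an antichain of blocks, the down-set generated by their first events contains none of their last events. By Lemma 4.1(2) it comes from an $\mathcal S_j$-cut, and each of these blocks contains its reader's threshold in its span.

By Lemma 6.3 and Dilworth's theorem, level $j$ can be partitioned into at most $2n(\log n+1)$ chains, which we call *tracks*. Give each track four colors $\alpha,\beta,\gamma,\delta$ of its own. Color the marks of a block with writer $q$, in order, by the word
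$$\alpha(\beta\gamma)^q\delta .$$
Over all levels this uses $O(n\log^2n)$ colors.

**Proof of Theorem 6.1(2).** We use induction on the level $j$. Consider a legal schedule and a track of level $j$. By Lemma 4.1(3), the reads $r(a)$ of the track occur block by block, in the order of the track. Let $z$ be the word formed by their colors.

Adjacent letters of $z$ differ, so the sources of these reads are distinct and occur in the same order. The track has exactly $|z|$ writes. Hence its writes also spell $z$, and the $i$-th write is the source of the $i$-th of these reads.

By Lemma 4.1(1), the spans of the track are disjoint and increasing. So each writer performs its blocks one after another, in the order of the track. The letters $\alpha$ and $\delta$ alternate in $z$, so at most one writer is inside a block of the track at any moment. Each factor $\alpha(\beta\gamma)^q\delta$ of $z$ is therefore one whole block of one writer, and its length shows that this writer is $q$. It follows that the source of each $r(a)$ is $w(a)$. ∎

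**Proof of Theorem 6.1(3).** Let $x$ be a read of a skeleton value $a$ by a processor $u$. Let $B$ be the block of $a$ and $p$ its reader. Take $a^-$ and $a^+$ from (M), and let $y^-$ and $y^+$ be the first reads of these values by $p$.

Consider a legal schedule. The read $x$ follows an event of $E(a^-)$. This set is secure and has a different color, so $x$ follows all of it. Likewise $x$ precedes all of $E(a^+)$. Thus $x$ lies between $y^-$ and $y^+$.

The source of $x$ is $w(b)$ for some mark $b$ of the same track. By (2), $r(b)$ has the same source, so no event of another color separates $x$ from $r(b)$. Hence $r(b)$ also lies between $y^-$ and $y^+$. The order of the track excludes the marks of other blocks, and the order at $p$ excludes the other marks of $B$. Therefore $b=a$. ∎

## 7 Combining halving and the skeleton

**Proof of Theorem 3.1.** Color the skeleton as in Theorem 6.1, and let $X_0$ be the set of remaining values. Apply Theorem 5.1 repeatedly to obtain $X_0\supseteq X_1\supseteq\cdots$. Put $\theta=4\Delta+n+1$, so that $\theta=O(n\log^2n)$.

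The upper inequality of Theorem 5.1 gives
$$|X_i\cap\mathrm{cr}(t)|\le(3/4)^i\,|\mathrm{cr}(t)|+4\Delta .$$
By Theorem 6.1(1), there is $\ell=O(\log n)$ such that $|X_\ell\cap\mathrm{cr}(t)|\le4\Delta+1$ for every $\mathcal S$-cut. By (∗), Lemma 4.2 applies with $\mathcal B=\mathcal S$ and $Z=X_\ell$. Color $X_\ell$ accordingly, with new colors.

For $i=\ell-1,\dots,0$, let $\mathcal B=\{E(a):a\in X_{i+1}\}$. By (∗), every $\mathcal B$-cut has $X_{i+1}\cap\mathrm{cr}(t)=\emptyset$. The lower inequality of Theorem 5.1 then gives $|X_i\cap\mathrm{cr}(t)|\le4\Delta$. So Lemma 4.2 applies with $Z=X_i\setminus X_{i+1}$. Color this set accordingly, again with new colors.

The bonds in $\mathcal S$ are secure by Theorem 6.1(2). Lemma 4.2 now shows in turn that $E(a)$ is secure for all $a$ in $X_\ell,X_{\ell-1},\dots,X_0$. Theorem 6.1(3) extends this to all values, so the coloring is faithful. The number of colors is
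$$O(n\log^2n)+(\ell+1)\cdot O(\theta\log\theta)=O(n\log^4n).\qquad∎$$

## 8 Lower bounds

Call an unambiguous trace *$k$-critical* if it has the following properties.

- Every read returns the value of an earlier write.
- The trace is not sequentially consistent, but all its proper prefixes are.
- There are $k$ values at one location such that every renaming that identifies two of them makes the trace sequentially consistent.

**Lemma 8.1.** *If there is a $k$-critical trace with at most $n$ processors and $m$ locations, then every cutoff is at least $k-1$, even for the restricted systems of Theorem 2.2.*

**Proof.** Take all prefixes of the trace, and their images under permutations of the processors and locations. Let $S(n,m,v)$ consist of all their renamings into $\{0,\dots,v\}$. This set is finite and has the properties listed in Theorem 2.2. The system is data independent because renamings compose.

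If $v+1<k$, every renaming identifies two of the $k$ values, so $S(n,m,v)$ is sequentially consistent. But $S(n,m)$ contains the critical trace. ∎

**Proof of Theorem 2.2(1).** Let $k=\lfloor n/2\rfloor$ and use one location. First, $k$ processors write the values $1,\dots,k$, one each. Then $k$ other processors read the pairs $(1,2),(2,3),\dots,(k,1)$, one pair each. The reads force a cyclic order on the writes, so the trace is not sequentially consistent. Every proper prefix can be scheduled with the writes in increasing order.

Suppose two values are identified. By rotation, we may take them to be $1$ and $j$. Order the writes as $1,\dots,j-1,j+1,\dots,k,j$. After renaming, each reader's pair is a subsequence of this sequence. So the trace is $k$-critical. ∎

For the superlinear bound we arrange the processors on a hypercube. After two neighbors have read a common value, they continue in disjoint halves of the cube. Either of them can therefore postpone its read while the other half runs.

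**Proof of Theorem 2.2(2).** Let $d$ be the largest integer with $5\cdot2^{d-1}\le n$. An edge of the cube $\{0,1\}^d$ has *direction* $i$ if its endpoints differ in coordinate $i$. Fix a cyclic order on the vertices, with successor $u^+$ and predecessor $u^-$.

Each vertex $u$ has two processors $P_u$ and $Q_u$. Each vertex of even parity has a third processor, which is the *writer* of the edges at that vertex. The locations are $x$ and $y_{u,i}$ for $0\le i\le d$. There are $1+(d+1)2^d\le n\log n$ of them. Each edge $e$ has two nonzero values of its own at $x$, denoted by $e$ and $e^*$.

The *step* of an edge $e=\{u,u'\}$ of direction $i$ is the following sequence.

| Processors | Events |
|---|---|
| $P_u$ and $P_{u'}$ | $W(y_{u,i},1)$ and $W(y_{u',i},1)$, respectively |
| writer of $e$ | $W(x,e)$ |
| $P_u$ and $P_{u'}$ | $R(x,e)$ each |
| writer of $e$ | $W(x,e^*)$, $R(y_{u,i-1},1)$, $R(y_{u',i-1},1)$ |

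The *test* of $u$ is the following sequence of events of $Q_u$:
$$W(y_{u,0},2),\ \dots,\ W(y_{u,d},2),\ R(y_{u^+,d},1).$$
The trace $\tau$ begins with a write $W(y_{u,0},1)$ by each $Q_u$. It continues with all steps in order of direction, and it ends with all tests in cyclic order. It is unambiguous, and it is serial except for its last read, which returns an overwritten value.

*The trace is not sequentially consistent.* Suppose it has a serial schedule. We claim that $W(y_{u,i},1)$ precedes $W(y_{u,i},2)$ for all $u$ and $i$. For $i=0$ this is the order at $Q_u$. Assume it for $i-1$, and let $e$ be the edge of direction $i$ at $u$. Using the read of $e$ by $P_u$, we get
$$W(y_{u,i},1)<R(x,e)<W(x,e^*)<R(y_{u,i-1},1)<W(y_{u,i-1},2)<W(y_{u,i},2).$$
The second and fourth inequalities hold because a value must be read before it is overwritten. The others are processor orders. This proves the claim.

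For $i=d$, the claim shows that the last read of $Q_{u^-}$ precedes $W(y_{u,d},2)$, and hence precedes the last read of $Q_u$. This cannot hold all the way around the cycle.

*Identifying two edges makes it sequentially consistent.* Suppose a renaming identifies distinct edges $e$ and $f$, of directions $i\le j$. If $i<j$, let $u$ be the endpoint of $e$ that differs from the endpoints of $f$ in coordinate $i$. If $i=j$, let $u$ be either endpoint of $e$. After the initial writes, arrange the steps as follows, in order of direction within each item:

1. the edges of direction less than $i$;
2. the edge $e$, and then the other edges of direction $i$;
3. the remaining edges whose endpoints differ from $u$ in coordinate $i$;
4. all remaining edges.

This respects the order at every processor. The step of $f$ comes after that of $e$ and before any further step of $P_u$. Now move three things:

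- Place the writes of the test of $u$ immediately after the step of $e$.
- Postpone $W(y_{u,i},1)$ until just after those writes.
- Postpone the read $R(x,e)$ of $P_u$ until just after $W(x,f)$.

Finish with the last read of $Q_u$, followed by the tests of $u^+,\dots,u^-$ in cyclic order. The result is a schedule of $\tau$.

The postponed read is correct after renaming, and all other reads of $x$ keep their sources. For $h<i$, the read of $y_{u,h}$ precedes the write of $2$. For $h\ge i$, the write of $1$ to $y_{u,h}$ follows the write of $2$ and precedes the read. For $u'\ne u$, the read of each $y_{u',h}$ precedes the test of $u'$. So the renamed schedule is serial.

Thus $\tau$ is $d2^{d-1}$-critical. Since $2^d>n/5$, we have $d2^{d-1}>\frac n{10}\log\frac n5$, and Lemma 8.1 completes the proof. ∎

## 9 Related work

The use of data independence to shrink a data domain goes back to Wolper [Wol86]. The closest work is that of Qadeer [Qad01], whose model and notion of renaming we use. His three-valued test is complete with respect to the simple witness. Bingham et al. [BCH+04] extended the approach to unboundedly many addresses, again assuming a simple store order. We know of no published data cutoff for sequential consistency that makes no assumption on the write order.

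Other methods use test automata [NGMG98], finite-state serializers or observers [HQR99, CH01], or bounded windows of past views [BCH03]. They give sufficient conditions or handle restricted classes of protocols. For general finite-state systems, sequential consistency is undecidable [AMP96]. For causal consistency, Bouajjani et al. [BEGH17] characterize the violations of data independent systems by finitely many patterns and reduce verification to five data values.

Gibbons and Korach [GK97] studied the testing of a single trace, both with and without a given read map. Chakraborty et al. [CKMP24] bound the number of values in their hardness instances by inserting auxiliary events. A cutoff argument cannot insert events, because the result must remain a trace of the system. Theorem 3.1 encodes a coherent read map in few values with the events left unchanged.

Several of our tools have well-known ancestors. Halving a graph or hypergraph with the local lemma appears in the work of Bilu and Linial [BL06] and of Bansal, Svensson and Trevisan [BST19]. The additional step in Section 5 is the decomposition into pieces and their enumeration. Sampling at a random scale to select exactly one element, as in Lemma 4.2, is the device of Valiant and Vazirani [VV86]. Reusing a label once its earlier use is known to be over is the principle behind bounded time-stamping [MS97]. The alternating colors within a block are those of the alternating bit protocol [BSW69].

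## 10 Conclusions

Data independence alone bounds the number of values needed to expose a violation of sequential consistency. For every number of locations, the least cutoff is linear in the number of processors up to a polylogarithmic factor. In the worst case over the number of locations it lies between $\Omega(n\log n)$ and $O(n\log^4n)$. So no constant or linear number of values can replace Qadeer's three once the assumption on the write order is dropped.

The result removes the data parameter from the verification problem, but it does not provide a decision procedure for the instance that remains. We have not optimized the constants, which are large. We leave open the remaining factor of $\log^3n$, and whether the cutoff is superlinear for a fixed number of locations.

## References

[AMP96] R. Alur, K. L. McMillan, and D. Peled. Model-checking of correctness conditions for concurrent objects. *LICS*, 1996.

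[AMT14] J. Alglave, L. Maranget, and M. Tautschnig. Herding cats: modelling, simulation, testing, and data mining for weak memory. *ACM TOPLAS* 36(2), 2014.

[AS16] N. Alon and J. H. Spencer. *The Probabilistic Method*, 4th edition. Wiley, 2016.

[BCH03] J. D. Bingham, A. Condon, and A. J. Hu. Toward a decidable notion of sequential consistency. *SPAA*, 2003.

[BCH+04] J. Bingham, A. Condon, A. J. Hu, S. Qadeer, and Z. Zhang. Automatic verification of sequential consistency for unbounded addresses and data values. *CAV*, 2004.

[BEGH17] A. Bouajjani, C. Enea, R. Guerraoui, and J. Hamza. On verifying causal consistency. *POPL*, 2017. arXiv:1611.00580.

[BL06] Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica* 26(5), 2006.

[BST19] N. Bansal, O. Svensson, and L. Trevisan. New notions and constructions of sparsification for graphs and hypergraphs. *FOCS*, 2019. arXiv:1905.01495.

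[BSW69] K. A. Bartlett, R. A. Scantlebury, and P. T. Wilkinson. A note on reliable full-duplex transmission over half-duplex links. *Communications of the ACM* 12(5), 1969.

[CH01] A. E. Condon and A. J. Hu. Automatable verification of sequential consistency. *SPAA*, 2001.

[CKMP24] S. Chakraborty, S. Krishna, U. Mathur, and A. Pavlogiannis. How hard is weak-memory testing? *POPL*, 2024. arXiv:2311.04302.

[Dil50] R. P. Dilworth. A decomposition theorem for partially ordered sets. *Annals of Mathematics* 51(1), 1950.

[GK97] P. B. Gibbons and E. Korach. Testing shared memories. *SIAM Journal on Computing* 26(4), 1997.

[HQR99] T. A. Henzinger, S. Qadeer, and S. K. Rajamani. Verifying sequential consistency on shared-memory multiprocessor systems. *CAV*, 1999.

[Lam79] L. Lamport. How to make a multiprocessor computer that correctly executes multiprocess programs. *IEEE Transactions on Computers* C-28(9), 1979.

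[MS97] M. Mukund and M. Sohoni. Keeping track of the latest gossip in a distributed system. *Distributed Computing* 10(3), 1997.

[NGMG98] R. Nalumasu, R. Ghughal, A. Mokkedem, and G. Gopalakrishnan. The 'test model-checking' approach to the verification of formal memory models of multiprocessors. *CAV*, 1998.

[Qad01] S. Qadeer. Verifying sequential consistency on shared-memory multiprocessors by model checking. arXiv:cs/0108016, 2001.

[VV86] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47, 1986.

[Wol86] P. Wolper. Expressing interesting properties of programs in propositional temporal logic. *POPL*, 1986.
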